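# Characterization of sign medians and L₁-medians among equivariant predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ assign a point of $R^d$ to every distribution not carried by a line, and let it commute with translations and positive dilations. For $d\ge3$ we show that $T$ is weakly continuous, has convex level sets and stays in the closed convex hull of the support if and only if it is the *sign median* of a strictly convex norm. This is the solution $a$ of $E[(Y-a)/\|Y-a\|]=0$, with a convention at atoms, and it is an $L_1$-median only when the norm comes from an inner product. We also determine the larger family obtained for $d=2$. For $d\geq2$, $T$ is the $L_1$-median of a strictly convex norm if and only if it is odd and uniquely minimizes the expectation of some loss that is continuous in the observation. An application is given to kernel estimation from dependent observations.

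*AMS subject classification.* Primary 62H05; secondary 62C05, 62G05, 52A21.

*Keywords:* $L_1$-median, sign median, convex level sets, elicitability, conditional median.

## 1. Introduction

Berlinet, Cadre and Gannoun (2001) choose, among the many multivariate medians (Small, 1990), the $L_1$-median of a strictly convex norm as a robust predictor. We ask how far such a choice is forced. Starting from requirements that mention no norm, we obtain two classifications. Asking for a predictor that minimizes a risk leads to $L_1$-medians. Asking for one that respects mixtures and stays in the convex hull of the data leads to another family, which in dimension at least three is again indexed by the strictly convex norms.

Much is known for real-valued functionals. Risk minimizers have convex level sets (Osband, 1985; Gneiting, 2011). Under regularity conditions, convex level sets in turn yield an estimating equation and a loss (Weber, 2006; Steinwart et al., 2014). These arguments use the order of the line, and Frongillo and Kash (2021) record the vector case as open. Fissler and Ziegel (2016, 2019) and Dimitriadis et al. (2022) describe the losses and estimating equations of vector functionals for which one equation is already given. Here the existence of an equation has to be proved, and we do so by a topological argument.

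On the axiomatic side, Holzman (1990) characterizes the mean on trees. Brady and Chambers (2016) characterize the Euclidean median of three points, assuming invariance under isometries. Planar $L_1$-medians can be found in the convex hull of the data (Wendell and Hurter, 1973), whereas in higher dimension this property forces an inner product (Durier, 1997; Moran et al., 2025). Theorem 1 shows which medians have it instead. We know of no earlier study of them for non-Euclidean norms.

## 2. Definitions, notation and main results

Throughout, $d\ge2$, $|.|$ is the Euclidean norm and $\mathbb S$ is its unit sphere. Let $\mathcal P$ be the set of distributions on $R^d$ not carried by a line. Let $\mathcal D\subset\mathcal P$ consist of those with an almost everywhere positive density. No moment is assumed.

A *gauge* is a convex, positively homogeneous function $N:R^d\to R$ with $N(y)>0$ for $y\ne0$. An *$L_1$-median* of $Q$ for $N$ is a minimizer of the coercive convex function
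$$\varphi_Q(a)=\int\big(N(y-a)-N(y)\big)\,dQ(y).$$
It is unique if $N$ is a strictly convex norm and $Q\in\mathcal P$ (Kemperman, 1987). If $Q_n\to Q$ weakly and the $L_1$-median of $Q$ is unique, those of $Q_n$ converge to it, since $\varphi_{Q_n}\to\varphi_Q$ pointwise. Asymmetric gauges give, for instance, the geometric quantiles of Chaudhuri (1996).

Next, let $B$ be the unit ball of a norm $\|.\|$, and let $g:\partial B\to\mathbb S$ be of one of two kinds.

* *Radial:* the norm is strictly convex and $g(p)=p/|p|$.
* *Planar:* $d=2$, the map $g$ is continuous, odd and onto, and its fibres are exactly the maximal convex subsets of $\partial B$.

Put $S(0)=B$ and $S(y)=g^{-1}(y/|y|)$ for $y\ne0$. We call $a$ a *sign median* of $Q$ if there is a random pair $(Y,P)$ such that $Y$ has distribution $Q$, $P\in S(Y-a)$ a.s. and $EP=0$. In the radial case this means
$$\Big\|\int_{y\ne a}\frac{y-a}{\|y-a\|}\,dQ(y)\Big\|\le Q(\{a\}).$$
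The planar case includes every odd homeomorphism $g$ of the Euclidean circle.

Consider the following hypotheses on a map $T$ from $\mathcal P$, or from $\mathcal D$, into $R^d$. We write $T(Y)$ for its value at the distribution of $Y$.

**(A1)** $T(\lambda Y+b)=\lambda T(Y)+b$ for all $\lambda>0$ and $b\in R^d$.

**(A2)** If $T(Q_0)=T(Q_1)=a$, then $T((1-t)Q_0+tQ_1)=a$ for $0\le t\le1$.

**(A3)** $T$ is weakly continuous.

**(A4)** $T(Q)$ belongs to the closed convex hull of the support of $Q$.

**(A5)** There is $L:R^d\times R^d\to R$ such that, for each $Q$ in the domain, all the functions $L(a,.)-L(0,.)$ are $Q$-integrable and $T(Q)$ is the unique minimizer of $a\mapsto\int(L(a,y)-L(0,y))\,dQ(y)$.

**Comments on hypotheses**

**(A2)** says that if the same prediction is made for both values of a binary covariate, it is also made when the covariate is not observed. It is analogous to the consistency axiom of Young (1975). **(A3)** is the continuity underlying qualitative robustness (Hampel, 1971). **(A5)** is known as elicitability and implies **(A2)**. It requires no regularity of $L$ in $a$, not even measurability, and no invariance of $L$.

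**Theorem 1.** *Let $T:\mathcal P\to R^d$.*

*i) If $d\ge3$, then $T$ satisfies **(A1)**–**(A4)** if and only if it is the radial sign median of a strictly convex norm. This norm is unique up to a constant factor.*

*ii) If $d=2$, then $T$ satisfies **(A1)**–**(A4)** if and only if it is a planar sign median.*

**Theorem 2.** *i) A map $T:\mathcal D\to R^d$ satisfies **(A1)** and **(A5)** if and only if it is the $L_1$-median of a gauge.*

*ii) A map $T:\mathcal P\to R^d$ is the $L_1$-median of a strictly convex norm if and only if $T(-Y)=-T(Y)$, **(A1)** holds, and **(A5)** holds with every $L(a,.)$ continuous. The continuity of $L(a,.)$ may be replaced by **(A3)**.*

**Corollary 3.** *i) A radial sign median satisfies **(A5)** if and only if its norm comes from an inner product. Hence, for $d\ge3$, the maps on $\mathcal P$ satisfying **(A1)**–**(A5)** are exactly the $L_1$-medians of such norms.*

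*ii) No affine equivariant map on $\mathcal D$ satisfies **(A5)**, and none satisfies both **(A2)** and **(A3)**.*

Hypothesis **(A2)** also governs kernel estimation. Let $(X,Y)$ and $(X_i,Y_i)$, $i\ge1$, take values in $R^s\times R^d$. Let $Q(.|x)$ be the distribution of $Y$ given $X=x$, and put $\mu(x)=T(Q(.|x))$. For a continuous positive density $K$ and bandwidths $h_n\to0$, set
$$Q_n(.|x)=\frac{\sum_{i\le n}\delta_{Y_i}K(\frac{x-X_i}{h_n})}{\sum_{i\le n}K(\frac{x-X_i}{h_n})},\qquad \bar Q_n(.|x)=\frac{E\,[Q(.|X)K(\frac{x-X}{h_n})]}{E\,K(\frac{x-X}{h_n})}.$$
Fix a compact set $\mathcal C\subset R^s$ and consider the following conditions.

**(B1)** $X$ has a bounded density, bounded away from zero on a neighbourhood of $\mathcal C$.

**(B2)** The $Q(.|x)$ lie in a weakly compact subset of $\mathcal P$, and $\mu$ is continuous.

**(B3)** For each bounded continuous $f$, $\sup_{x\in\mathcal C}|\int f\,dQ_n(.|x)-\int f\,d\bar Q_n(.|x)|\to0$ a.s.

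Dependence enters only through **(B3)**, a centred form of the convergence assumed by Berlinet et al. (2001). Their assumptions force $Q(.|x)$ to be continuous on $\mathcal C$, whereas **(B2)** allows it to jump.

**Theorem 4.** *Let $T:\mathcal P\to R^d$ satisfy **(A3)**.*

*i) Assume **(A2)** and **(B1)**–**(B3)**. With probability 1, $\mu_n(x)=T(Q_n(.|x))$ is defined and continuous on $\mathcal C$ for large $n$, and $\sup_{x\in\mathcal C}|\mu_n(x)-\mu(x)|\to0$.*

*ii) If **(A2)** fails, this convergence fails in some i.i.d. model satisfying **(B1)**–**(B3)**.*

We need some conventions and four lemmas. We extend $T$ to finite measures by normalization, and identify $\mathcal D$ with the cone of a.e. positive elements of $L^1=L^1(R^d)$. Put $\tau_bf=f(.-b)$ and $f^\lambda=\lambda^{-d}f(./\lambda)$, and let $\gamma$ be the standard normal density. For a bounded Borel map $\psi:R^d\to R^d$, put
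$$m_f(a)=\int\psi(y-a)f(y)\,dy,\qquad \Phi(x)=\int\psi(x+z)\gamma(z)\,dz.$$
The function $m_f$ is continuous and $\Phi$ is smooth.

A continuous map from a $(d-1)$-sphere into $R^d\setminus\{0\}$ is *essential* if it is not homotopic there to a constant. Every continuous extension of it to the ball then has a zero. We use three classical theorems (Hatcher, 2002, Section 2.B).

* An odd continuous map from $\mathbb S$ into $R^d\setminus\{0\}$ is essential (Borsuk).
* A continuous map from a $k$-sphere into $R^k$ identifies two antipodal points (Borsuk–Ulam).
* A continuous injection of $R^d$ into itself has open image (invariance of domain).

**Lemma 5.** *In the radial and planar cases, each $Q\in\mathcal P$ has exactly one sign median, and the resulting map satisfies **(A1)**–**(A4)**.*

**Proof.** *Step 1. Limits.* Let $Q_n\to Q$ weakly, and let sign medians $a_n$ of $Q_n$ converge to $a$. The corresponding pairs $(Y_n-a_n,P_n)$ are tight, the $P_n$ are bounded and the graph of $S$ is closed. Hence $a$ is a sign median of $Q$.

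The sign medians of a tight family are bounded. Otherwise, dividing $Y_n$ by $|a_n|\to\infty$, we would obtain a sign median $a\in\mathbb S$ of $\delta_0$. This is impossible, because $S(-a)$ is a compact convex subset of $\partial B$.

*Step 2. Existence.* For $y\ne0$, let $\psi(y)$ be the midpoint of $S(y)$, which is a point or a segment. For a density $f$, the zeros of $m_f$ are sign medians. By Step 1, the zeros of $(1-t)m_\gamma+tm_f$, $0\le t\le1$, are bounded. Since $m_\gamma$ is odd, $m_f$ is essential on large spheres and has a zero. A general $Q$ is a weak limit of densities, and Step 1 applies.

*Step 3. Uniqueness.* We claim that for each $e\ne0$ there is $u$ such that
$$\langle u,p-q\rangle\ge0\quad\text{for } p\in S(y+e),\ q\in S(y),\tag{1}$$
with strict inequality when $y\notin Re$. Choose $u$ whose set of maximizers over $B$ is $S(e)$. Its set of minimizers is $S(-e)$, which gives (1) for $y\in Re$.

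In the radial case, normalize $\|e\|=\langle u,e\rangle=1$. Any other line parallel to $e$ is $z+Re$ with $z\neq0$ and $\langle u,z\rangle=0$. The convex function $r\mapsto\|e+rz\|$ has its only minimum at $0$. Therefore $t/\|z+te\|$ is strictly increasing in $t$, as required.

In the planar case, $\partial B\setminus(S(e)\cup S(-e))$ consists of two opposite open arcs, along which $\langle u,.\rangle$ increases strictly. Being continuous and odd with connected fibres, $g$ maps them monotonically onto the two open half circles from $-e$ to $e$. The claim follows.

If $a$ and $a+e$ are sign medians of $Q$, conditioning on $Y$ gives centred variables $p(Y)\in S(Y-a)$ and $q(Y)\in S(Y-a-e)$. By the claim, $Q$ is carried by $a+Re$.

*Step 4. The hypotheses.* **(A1)** is clear, **(A2)** follows by mixing the pairs $(Y,P)$, and **(A3)** follows from Steps 1 and 3. If $Y-a$ lies in an open half space whose boundary contains $0$, then $P$ also lies in such a half space. In the planar case this is because $P$ lies in one of the two arcs above. Thus $EP\ne0$, which proves **(A4)**. □

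**Lemma 6.** *Let $O\subset R^n$ be open and convex, $n\ge d$, and let $T:O\to R^d$ be continuous with convex fibres $F_a=T^{-1}(a)$.*

*i) The set of $a$ such that $\dim F_a>n-d$ is meagre.*

*ii) Suppose that $\dim F_a\le n-d$ and that $T\circ\theta-a$ is essential for some continuous $\theta:\mathbb S\to O$. Then $F_a=A\cap O\ne\emptyset$ for an affine subspace $A$ of codimension $d$. Moreover $\Lambda\circ\theta$ is essential for every affine map $\Lambda:R^n\to R^d$ with zero set $A$.*

**Proof.** *i)* Let $\Delta$ be the convex hull of $d$ points of $O$. Suppose that $T(\Delta)$ contains a sphere $\Sigma$ of dimension $d-1$. For $j\geq1$, take a finite partition of unity $(\chi_i)$ on $\Sigma$, subordinate to balls of radius $1/j$ centred at points $T(z_i)$, $z_i\in\Delta$. By the Borsuk–Ulam theorem, $\sum\chi_iz_i$ takes the same value $w_j$ at two antipodal points $x_j,x_j'$.

Along a subsequence, $(w_j,x_j,x_j')\to(w,x,x')$. By Carathéodory's theorem, $w_j$ is a convex combination of $d$ points of $\Delta$ whose images tend to $x$. Compactness and the convexity of $F_x$ give $T(w)=x$. Likewise $T(w)=x'$, a contradiction. So the compact set $T(\Delta)$ is nowhere dense.

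A fibre of dimension greater than $n-d$ contains a disc of dimension $n-d+1$. A small transversal $(d-1)$-simplex centred on this disc still meets it when its vertices are moved slightly to rational points. The exceptional $a$ therefore lie in countably many sets $T(\Delta)$.

*ii)* The map $\theta$ cannot be contracted in $O\setminus F_a$, so $F_a\neq\emptyset$. Choose an affine subspace $A=\{\Lambda=0\}\supset F_a$ of codimension $d$. A smooth image of $\mathbb S$ in $R^d$ is Lebesgue null. Hence, by smoothing and translating $\theta$ slightly, we obtain $\theta'$ which avoids $A$ and for which $T\circ\theta'-a$ is essential. If there were $z\in(A\cap O)\setminus F_a$, then $(1-t)\theta'+tz$ would contract $\theta'$ in $O\setminus F_a$. Thus $F_a=A\cap O$.

Now take $z\in F_a$ and a linear right inverse $J$ of the linear part of $\Lambda$. For small $\varepsilon>0$, the segments from $\theta$ to $z+\varepsilon J(\Lambda\theta/|\Lambda\theta|)$ lie in $O\setminus A$. A contraction of $\Lambda\theta/|\Lambda\theta|$ in $\mathbb S$ would thus contract $\theta$ in $O\setminus F_a$. □

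The next lemma turns convex level sets into an estimating equation.

**Lemma 7.** *Let $T:\mathcal D\to R^d$ commute with translations and satisfy **(A2)**. Suppose that $T$ is $L^1$-continuous on a nonempty, convex, relatively open set $O\subset\mathcal D$. Then there are $a\in T(O)$ and a bounded linear surjection $\Lambda:L^1\to R^d$ such that, for $f\in O$, $T(f)=a$ if and only if $\Lambda f=0$.*

**Proof.** *Step 1. Construction.* Take successively finer finite partitions of $R^d$ into sets of positive measure, generating the Borel sets. Let $V_n$ consist of the products of $\gamma$ by step functions of the $n$th partition, and put $V=\bigcup V_n$. Then $V$ is a dense vector sublattice of $L^1$, $V\cap\mathcal D$ is dense in $\mathcal D$, and $O_n=O\cap V_n$ is open in $V_n$.

By translation equivariance, $T(O)$ is open. Lemma 6 *i)* and Baire's theorem give $a=T(f_0)$, $f_0\in O$, whose fibre in $O_n$ has codimension at least $d$ for all large $n$.

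Choose $r_0>0$ with $\tau_bf_0\in O$ for $|b|\le r_0$. By compactness there is $\delta>0$ such that
$$f\in\mathcal D,\ |b|=r_0,\ \|f-\tau_bf_0\|_1<2\delta\ \Longrightarrow\ f\in O,\ |T(f)-a-b|<r_0.\tag{2}$$
A partition of unity gives a continuous map $\theta$ from $\{|b|=r_0\}$ into some $O_{n_0}$ with $\|\theta(b)-\tau_bf_0\|_1<\delta$. By (2), $T\circ\theta-a$ is essential.

By Lemma 6 *ii)*, taking $n_0$ large, the fibre in $O_n$ for $n\ge n_0$ is $A_n\cap O_n$, with $A_n$ of codimension $d$. The subspace $A_n$ is linear because $T(cf)=T(f)$ for $c>0$. Also $A_{n+1}\cap V_n=A_n$, since both have the same nonempty intersection with $O_n$. Hence $\bigcup A_n$ is the kernel of a linear surjection $\Lambda:V\to R^d$. The desired equivalence holds on $O\cap V$, and $\Lambda\circ\theta$ is essential.

*Step 2. Boundedness.* Let $k\in V$, $k\ge0$, $\|k\|_1<\delta$. By (2), $\Lambda\theta+t\Lambda k$ does not vanish for $0\le t\le1$. Thus $\Lambda\theta+\Lambda k$ is essential, which forces $|\Lambda k|\le\max|\Lambda\theta|$. Since $V$ is a lattice, $\Lambda$ is bounded and extends to $L^1$.

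*Step 3. Sufficiency.* Let $f\in O$ with $\Lambda f=0$, and let $f_n\in V\cap\mathcal D$ tend to $f$. Fix $z\in A_{n_0}\cap O_{n_0}$ and a linear right inverse $J:R^d\to V_{n_0}$ of $\Lambda$. For a large constant $c$, the functions
$$f_n+c|\Lambda f_n|z-J\Lambda f_n$$
belong to $V\cap\mathcal D\cap\ker\Lambda$ and tend to $f$. Hence $T(f)=a$.

*Step 4. Necessity.* By (2) and Step 3, $\Lambda$ does not vanish between $\theta(b)$ and $\tau_bf_0$. So $b\mapsto\Lambda\tau_bf_0$ is essential on the sphere of radius $r_0$. It has no zero with $0<|b|\le r_0$, so it is essential on all smaller spheres too.

Let $f\in O$ with $T(f)=a$, and choose $0<r\le r_0$ with $\tau_bf\in O$ for $|b|\le r$. By **(A2)**, $T=a+b$ on the segment from $\tau_bf_0$ to $\tau_bf$. Therefore $b\mapsto\Lambda\tau_bf$ is essential on $\{|b|=r\}$ and has a zero in the ball. By Step 3, this zero is $b=0$. □

**Lemma 8.** *Let $T:\mathcal D\to R^d$ satisfy **(A1)**. Suppose that $\Lambda f=\int\psi f$ is a bounded linear surjection of $L^1$ onto $R^d$ such that*
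$$T(f)=0\iff\Lambda f=0\qquad(f\in\mathcal D).\tag{3}$$
*Then $T(f)$ is the only zero of $m_f$, and the following hold.*

*i) There is $c$ such that, for $\rho>0$ and $|v|\le\rho$, some $k\in\mathcal D$ has $\Lambda k=v$ and $\|k\|_1\le c\rho$.*

*ii) A bounded function orthogonal to $\{T=0\}$ is a.e. a linear combination of the components of $\psi$.*

*iii) For each $\lambda>0$, $\psi(\lambda y)=\psi(y)$ a.e. Moreover $\Phi$ is injective.*

Part *ii)* is a version of the uniqueness principle of Dimitriadis et al. (2022).

**Proof.** The first assertion follows by translation.

*i)* If the convex cone $\Lambda\mathcal D$ were not $R^d$, we would have $\langle u,\psi\rangle\ge0$ a.e. for some $u\ne0$. Since $\Lambda$ vanishes at a point of $\mathcal D$, this gives $\langle u,\psi\rangle=0$ a.e., contrary to surjectivity. Now take $d+1$ elements of $\mathcal D$ whose images span a simplex containing the unit ball, and multiply their convex combinations by $\rho$.

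*ii)* Let $f\in\ker\Lambda$, and choose $k\in\mathcal D$ with $\Lambda k=-\Lambda|f|$. Then $f$ is the difference of $f+|f|+k$ and $|f|+k$, both in $\{T=0\}$. So $\{T=0\}$ spans $\ker\Lambda$.

*iii)* By *ii)* and **(A1)**, $\psi(\lambda\,.)=A(\lambda)\psi$ a.e. for a unique matrix $A(\lambda)$, multiplicative in $\lambda$. These matrices are bounded, because $M\mapsto\|M\psi\|_\infty$ is a norm. Their closure $\mathcal G$ is a compact group. The powers of $A(2)$ accumulate at $I$, so every $A\in\mathcal G$ is a limit of $A(\lambda_j)$ with $\lambda_j\to\infty$.

Fix $e\ne0$. The convex cone $\{(m_f(-e),m_f(0)):f\in\mathcal D\}$ misses the origin. Separation within its linear span gives $u,v$ such that
$$\langle u,\psi(y+e)\rangle-\langle v,\psi(y)\rangle\ge0\quad\text{a.e.},$$
with strict inequality on a set of positive measure. Integrate against $f^{\lambda_j}$, where $\lambda_j\to\infty$ and $A(\lambda_j)\to I$. This gives $\langle u-v,\Lambda f\rangle\ge0$ on $\mathcal D$, so $u=v$.

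Replacing $y$ by $\lambda y$ and convolving with $\gamma$, we obtain
$$\langle u,A(\lambda)(\Phi(x+e/\lambda)-\Phi(x))\rangle\ge0.$$
Passing to the limit gives $\langle u,A\,D\Phi(x)e\rangle\ge0$ for all $x$ and all $A\in\mathcal G$. Hence $\langle u,A(\Phi(x+e)-\Phi(x))\rangle$ is nonnegative on $\mathcal G$, and it is positive at $A=I$.

Let $\Pi$ be the Haar average of $\mathcal G$, which is a projection onto its fixed vectors. As $e$ was arbitrary, $\Pi\Phi$ is injective. By invariance of domain $\Pi$ has rank $d$, so $\mathcal G=\{I\}$. □

## 3. Proof of Theorem 1

Sufficiency is Lemma 5. Assume **(A1)**–**(A4)**. Lemma 7 with $O=\mathcal D$, followed by a translation, gives (3). Thus Lemma 8 applies.

*Step 1. A set-valued sign.* Let $B$ be the closure of $\{\Lambda k: k\text{ a probability density}\}$. It is compact and convex, and $0$ is interior to it by Lemma 8 *i)*. In the manner of Filippov (1988), let $\Psi(y)$ be the set of limits of $\Lambda k_n$, where the densities $k_n$ converge weakly to $\delta_y$.

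These sets are nonempty, convex and compact, and the graph of $\Psi$ is closed. At Lebesgue points, $\psi(y)\in\Psi(y)$. By Lemma 8 *iii)*, $\Psi(0)=B$ and $\Psi(\lambda y)=\Psi(y)$ for $\lambda>0$.

Let $Q=f+\sum c_i\delta_{y_i}$ be not carried by a line, where $f\in\mathcal D\cup\{0\}$, the sum is finite and $c_i>0$. Then
$$0\in m_f(a)+\sum c_i\Psi(y_i-a)\ \Longrightarrow\ T(Q)=a.\tag{4}$$
Indeed, take $a=0$ and replace each atom by the corresponding densities $k_n$. The value of $\Lambda$ tends to zero, and Lemma 8 *i)* cancels it by a term of vanishing mass. We obtain elements of $\mathcal D$ with $T=0$ which tend weakly to $Q$, and **(A3)** applies.

*Step 2. The sets $\Psi(e)$, $e\neq0$, have union $\partial B$.* Fix $e\ne0$. Consider the pairs
$$\Big(m_f(-e)+\sum c_ip_i,\ m_f(0)+\sum c_iq_i\Big),\qquad f\in\mathcal D,\ p_i\in\Psi(y_i+e),\ q_i\in\Psi(y_i).$$
They form a convex cone, which misses the origin by (4). Some nonzero form $(p,q)\mapsto\langle u,p\rangle-\langle v,q\rangle$ is nonnegative on it. Using $f^\lambda$ with $\lambda\to\infty$ gives $u=v$, and we call this vector $u_e$. Letting the mass of $f$ vanish and using homogeneity, we get
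$$\langle u_e,p-q\rangle\ge0\quad\text{for }p\in\Psi(y+te),\ q\in\Psi(y),\ t>0.\tag{5}$$
The choices $y=0$ and $y=-te$ show that $u_e$ is an outer normal to $B$ at every point of $\Psi(e)$, and that $-u_e$ is one at every point of $\Psi(-e)$. In particular $\Psi(e)\subset\partial B$.

The set $\Phi(R^d)\subset B$ is open, by invariance of domain. If $|x_n|\to\infty$ and $x_n/|x_n|\to e$, homogeneity puts the limit points of $\Phi(x_n)$ in $\Psi(e)$. So $\Phi(R^d)$ is also closed in the interior of $B$, and equals it (compare Koltchinskii, 1997, for gradients). Each point of $\partial B$ is therefore such a limit point, and belongs to some $\Psi(e)$.

We shall also need that $\Psi(y)$ is a singleton for almost every $y$. By (5), each line parallel to $e$ contains at most countably many $y$ for which $\langle u_e,.\rangle$ is not constant on $\Psi(y)$. By Fubini's theorem, these $y$ form a null set. The $u_e$ span $R^d$: a boundary point $p\in\Psi(e)$ has $\langle u_e,p\rangle>0$, so none is orthogonal to them all. Using $d$ independent vectors $u_e$ proves the assertion.

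*Step 3. Symmetry.* Hypothesis **(A4)** has the following consequence.

**(6)** *If $\sum c_ip_i=0$ with $c_i>0$, $p_i\in\Psi(y_i)$ and $y_i\ne0$, then no linear form is positive at all the $y_i$.*

Suppose that such a form exists. The $y_i$ are not all on one ray, since $\Psi(y_1)$ is convex and misses $0$. So two of them are independent, and $\sum c_i(\delta_{y_i}+\delta_{2y_i})$ is not carried by a line. By (4), $T$ vanishes at this measure, contrary to **(A4)**.

For $p\in\partial B$, let $p^*$ be the other point of $\partial B\cap Rp$. Take $y,z\in\mathbb S$ with $p\in\Psi(y)$ and $p^*\in\Psi(z)$. By (6), $z=-y$. Thus $y$ is determined by $p$, and we denote it by $g(p)$. The map $g:\partial B\to\mathbb S$ is onto, has closed graph and hence is continuous, and satisfies $g(p^*)=-g(p)$.

By Step 2, $B$ has opposite outer normals $u$ and $-u$ at $p$ and $p^*$. This forces central symmetry, a fact going back to Hammer (1954). Indeed, let $N$ be the gauge of $B$. For almost every $y$, the gradients of $\log N(y)$ and $\log N(-y)$ are both parallel to the vector $u$ attached to $p=y/N(y)$. By Euler's identity, both have scalar product $1$ with $y$, so they are equal. The locally Lipschitz function $\log N(y)-\log N(-y)$ is therefore constant on $R^d\setminus\{0\}$. Being odd, it vanishes.

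So $B$ is the unit ball of a norm $\|.\|$, and both $g$ and $\Psi$ are odd.

*Step 4. The case $d\ge3$.* By (6) and oddness, $g$ sends linearly dependent triples to linearly dependent triples.

We show that $g$ is injective. Suppose that $g(p)=g(q)=y_0$ with $p\ne q$, so that $p$ and $q$ are independent. The image of $\partial B\cap\mathrm{span}(p,q)$ lies in a two-dimensional subspace. Choose $y\in\mathbb S$ outside this subspace such that $\Psi(y)=\{x\}$ is a singleton. Then $W=\mathrm{span}(p,q,x)$ has dimension three.

By continuity, some $r\in\partial B\cap\mathrm{span}(p,x)$ has $g(r)\notin\{\pm y_0,\pm y\}$. Necessarily $g(r)\in\mathrm{span}(y_0,y)$. By the Borsuk–Ulam theorem, some $z\in\partial B\cap W$ has $g(z)\notin\mathrm{span}(y_0,y)$. The planes $\mathrm{span}(q,r)$ and $\mathrm{span}(x,z)$ of $W$ have a common point $x'\in\partial B$, and
$$g(x')\in\mathrm{span}(y_0,y)\cap\mathrm{span}(y,g(z))=Ry.$$
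Hence $x'=\pm x$. It follows that $\mathrm{span}(q,r)=\mathrm{span}(x,r)=\mathrm{span}(p,x)$, contradicting $\dim W=3$.

The fundamental theorem of projective geometry states that a collinearity-preserving bijection of a real projective space of finite dimension at least two is induced by a linear map (Berger, 1987, Section 5.4). Thus $g(p)=\pm Mp/|Mp|$ for an invertible $M$, with constant sign by continuity. Replacing $\psi$ by $\pm M\psi$, we may assume that
$$\Psi(y)=\{y/\|y\|\}\qquad(y\ne0).$$

Suppose that $\partial B$ contains a segment $[e-v,e+v]$ with $v\ne0$. Let $Q_*\in\mathcal P$ be uniform on the four points $\pm e\pm v/2$. We have
$$\|(1+t)e\pm v/2\|=1+t\qquad(|t|\le1/2).\tag{7}$$
So the four vectors $(y-te)/\|y-te\|$ sum to zero. By (4), $T(Q_*)=te$ for all these $t$, which is absurd. The norm is therefore strictly convex.

*Step 5. The case $d=2$.* The fibres of $g$ are convex. To see that they are the maximal convex subsets of $\partial B$, it suffices to show that $g$ is constant on every segment $I\subset\partial B$.

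Suppose not. Having convex fibres, $g$ is monotone on $I$. After shrinking $I$, its image is a short nondegenerate arc. Let $e$ be interior to this arc, and put $z_\pm=e\pm v$, where $v\ne0$ is small and orthogonal to $e$. Choose
$$q_\pm\in\Psi(z_\pm)\cap I,\qquad p_\pm\in\Psi(z_\pm+e)\cap I.$$
These four points are distinct and occur along $I$ in the order $q_-,p_-,p_+,q_+$. Thus $\sum c_\pm(p_\pm-q_\pm)=0$ for some $c_\pm>0$. The measure $\sum c_\pm(\delta_{z_\pm+e}+\delta_{-z_\pm})$ is not carried by a line. By (4), $T$ takes both values $0$ and $e$ at it, a contradiction.

*Step 6. Conclusion.* In both cases $\Psi$ is one of the maps $S$ of Section 2. Since $\psi\in\Psi$ a.e., $T$ is the corresponding sign median on $\mathcal D$. Both maps are weakly continuous and $\mathcal D$ is dense, so they agree on $\mathcal P$. If two norms give the same radial sign median, Lemma 8 *ii)* yields $y/\|y\|'=My/\|y\|$ for all $y\ne0$. Then $M$ is scalar and the norms are proportional. □

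## 4. Proofs of Theorem 2 and Corollary 3

The $L_1$-median of a gauge is unique on $\mathcal D$. Indeed, if $a\ne b$ were minimizers, $N(y-.)$ would be affine on $[a,b]$ for almost every $y$, hence for every $y$. This fails at $y=(a+b)/2$. Together with the facts recalled in Section 2, this shows that the $L_1$-medians in Theorem 2 have the stated properties.

Conversely, assume **(A1)** and **(A5)** on $\mathcal D$. Put $D_{ab}=L(b,.)-L(a,.)$. Being integrable against every positive density, $D_{ab}$ belongs to $L^\infty$.

*Step 1. The estimating equation.* The set
$$\{T=0\}=\Big\{f\in\mathcal D:\int D_{0b}f\ge0\text{ for all }b\Big\}$$
is convex and closed in $\mathcal D$. By translation equivariance, $T$ has closed graph. Thus each set $\{|T|\le j\}$ is closed, and $T$ is continuous on it.

The function $f\mapsto\int_{\{f>0\}}\gamma$ is lower semicontinuous on the nonnegative cone of $L^1$. Hence $\mathcal D$ is a $G_\delta$ in $L^1$ and is a Baire space. Some $\{|T|\le j\}$ therefore has nonempty interior, and Lemma 7 applies. After a translation we obtain $\Lambda$, $f_0$ and $\delta>0$ with $T(f_0)=0$ and
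$$T(f_0+f)=0\iff\Lambda f=0\qquad(f\in\mathcal D,\ \|f\|_1\le\delta).\tag{8}$$
By **(A2)** and scaling of the mass, $T(f)=0$ implies $\Lambda f=0$ on all of $\mathcal D$.

Conversely, let $f\in\mathcal D$ with $\Lambda f=0$ and $\|f\|_1\le\delta$. By **(A1)**, $T$ vanishes at $(f_0+f)^{1/\lambda}$ and at $f_0^{1/\lambda}$, so $\Lambda f^{1/\lambda}=0$. Applying (8) to $f^{1/\lambda}$ and dilating gives $T(f_0^\lambda+f)=0$. Since $T(\tau_bf_0^\lambda)=b$, it follows that
$$\int D_{0b}f\ \ge\ \int D_{0b}\,(\tau_bf_0^\lambda-f_0^\lambda)\ \ge\ -\|D_{0b}\|_\infty\|\tau_{b/\lambda}f_0-f_0\|_1.$$
Letting $\lambda\to\infty$, we get $T(f)=0$. This proves (3), and Lemma 8 applies.

*Step 2. Multipliers.* This step is a form of Osband's (1985) principle that needs no derivative. For $a\neq b$, the convex cone
$$\Big\{\Big(m_f(a),\int D_{ab}f+r\Big):f\in\mathcal D,\ r\ge0\Big\}$$
misses the origin. A nonzero form that is nonnegative on it has a positive last coefficient, because $r$ is arbitrary and $m_f(a)$ ranges over $R^d$. Hence there is $u_{ab}$ with
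$$D_{ab}(y)\ge\langle u_{ab},\psi(y-a)\rangle\quad\text{a.e.}\tag{9}$$
Integrating against an $f$ with $T(f)=a$ shows that the inequality is strict on a set of positive measure. Put $u_{aa}=0$.

Add (9) around a triangle $a,b,c$, integrate against $f^\lambda$ and let $\lambda\to\infty$. We obtain $\langle u_{ab}+u_{bc}+u_{ca},\Lambda f\rangle\le0$ on $\mathcal D$, so $u_{ab}+u_{bc}+u_{ca}=0$. Thus $u_{ab}=U(a)-U(b)$, where $U(a)=u_{a0}$.

Adding (9) for $(a,a+e)$ and $(a+e,a)$, and convolving with $\gamma$, gives
$$\langle U(a+e)-U(a),\Phi(x+e)-\Phi(x)\rangle>0\qquad(a,x\in R^d,\ e\ne0).\tag{10}$$

*Step 3. Linearization.* The image of $\Phi$ is open. By Sard's theorem, $\Phi$ is a diffeomorphism on some open set. By (10), for each $c$ the map $v\mapsto U(c+\Phi^{-1}(v))$ is monotone on the image of this set. A monotone map on an open subset of $R^d$ is locally bounded and a.e. continuous (Rockafellar and Wets, 1998, Chapter 12). So $U$ is locally bounded and measurable. After convolution with a smooth compactly supported density, we may take $U$ smooth in (10).

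Let $\mathcal M$ be the convex cone of matrices $M$ such that $\langle Me,D\Phi(x)e\rangle\ge0$ for all $x$ and $e$. By (10), it contains every $DU(a)$. For $e\ne0$, the linear form
$$\ell_e(M)=\langle Me,\Phi(e)-\Phi(0)\rangle$$
is nonnegative on $\mathcal M$. It is not identically zero there, since $\int_0^1\ell_e(DU(te))\,dt>0$ by (10). A matrix $M$ in the relative interior of $\mathcal M$ thus has $\ell_e(M)>0$ for all $e\ne0$, and is invertible. Replacing $\psi$ by $M^T\psi$, we obtain
$$\langle\Phi(x')-\Phi(x),x'-x\rangle\ge0\qquad(x,x'\in R^d).\tag{11}$$

*Step 4. The gauge.* Put $N(y)=\sup_x\langle\Phi(x),y\rangle$. This is a gauge, since $\Phi(R^d)$ is bounded, open and contains $0$. By homogeneity, $\Phi(ty)\to\psi(y)$ as $t\to\infty$ at every Lebesgue point $y$. At such a point, $N(z)\ge\langle\psi(y),z\rangle$ for all $z$. Taking $x'=ty$ in (11), dividing by $t$ and letting $t\to\infty$ gives equality for $z=y$.

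Hence $\psi=\nabla N$ a.e. The convex function $\varphi_f$ has gradient $-m_f$, so its minimizer is $T(f)$. This proves *i)*.

*Step 5. Proof of ii).* By *i)*, $T$ is the $L_1$-median of a gauge $N$ on $\mathcal D$. It vanishes at all even densities, so $\psi$ is odd and $N$ is a norm.

The graph of $T$ on $\mathcal P$ is closed for weak convergence. This is clear under **(A3)**. If instead each $L(a,.)$ is continuous, the $D_{0b}$ are bounded and continuous. Then $\{T=0\}$ is weakly closed, and we conclude by translation.

Gaussian smoothing now shows that $T(Q)$ is the $L_1$-median of $Q\in\mathcal P$ whenever the latter is unique. In general, let $a$ be any $L_1$-median of $Q\in\mathcal P$. It is the only one of $(1-\varepsilon)Q+\varepsilon\delta_a$, and letting $\varepsilon\to0$ gives $T(Q)=a$. So every $Q\in\mathcal P$ has a unique $L_1$-median, equal to $T(Q)$.

If $N$ were not strictly convex, (7) would make $\varphi_{Q_*}(te)$ constant for $|t|\le1/2$. Since $0$ is a minimizer by symmetry, this contradicts uniqueness. □

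**Proof of Corollary 3.** *i)* For an inner product norm, the sign median equation is the first order condition for the $L_1$-median.

Conversely, suppose that the radial sign median of $\|.\|$ satisfies **(A5)**. Theorem 2 *i)* and Lemma 8 *ii)* give a gauge $N$ and a matrix $M$ with $\nabla N(y)=My/\|y\|$ a.e., hence for all $y\ne0$. By Euler's identity, $q(y)=\langle My,y\rangle=N(y)\|y\|$ is positive definite. If $M'$ is the antisymmetric part of $M$, then
$$\nabla\log(N/\sqrt q)=M'y/q(y).$$
Integrating along $v\cos t+w\sin t$, with $v,w$ independent, gives $\langle M'v,w\rangle=0$. So $M'=0$, and both $N$ and $\|.\|$ are proportional to $\sqrt q$. The second assertion follows from Theorem 1.

*ii)* Under either assumption, (3) holds, by Lemma 7 or Step 1 above. Affine equivariance and Lemma 8 *ii)* give $\psi(G\,.)=A(G)\psi$ a.e. for every invertible $G$. The representation $A$ is bounded, as in Lemma 8. It is continuous, because linear maps act continuously on $L^1$. An elementary shear $G$ has conjugates arbitrarily close to $I$, so $A(G)=I$. These shears generate the special linear group, which is transitive on $R^d\setminus\{0\}$. Hence $\psi$ is a.e. constant, contrary to the surjectivity of $\Lambda$. □

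## 5. Proof of Theorem 4

A distribution $Q$ is carried by a line if and only if $Q^{\otimes3}$ gives mass one to the closed set of collinear triples. Hence $\mathcal P$ is weakly open.

*i)* Work on an event of probability one on which **(B3)** holds for a countable convergence determining family. Let $n_j\to\infty$ and $x_j\to x$ in $\mathcal C$. By compactness of $\mathcal C$, it suffices to find a subsequence along which $Q_{n_j}(.|x_j)\in\mathcal P$ and $\mu_{n_j}(x_j)\to\mu(x)$.

Let $\mathcal K$ be the compact set in **(B2)**. The distribution $\bar Q_{n_j}(.|x_j)$ is a mixture of the $Q(.|z)$, with weights that concentrate at $z=x$ by **(B1)**. Along a subsequence, the mixing measures on $\mathcal K$ converge weakly. Since $T$ and $\mu$ are continuous, their limit is carried by $\mathcal K\cap\{T=\mu(x)\}$.

The barycentre $Q^*$ of this limit gives mass less than one to every line. It is also a weak limit of finite mixtures of elements of $\{T=\mu(x)\}$. By **(A2)** and **(A3)**, $T(Q^*)=\mu(x)$. By **(B3)**, $Q_{n_j}(.|x_j)\to Q^*$ along the subsequence. The openness of $\mathcal P$ and **(A3)** give the claim. Finally, $\mu_n$ is continuous because $K$ is continuous and positive.

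*ii)* By **(A3)**, the failure of **(A2)** gives $Q_0,Q_1$ with
$$T(Q_0)=T(Q_1)\ne T\big((Q_0+Q_1)/2\big).$$
Take i.i.d. observations with $X$ standard normal, $K$ the standard normal density, $h_n=n^{-1/(4s)}$ and $\mathcal C=\{0\}$. Let $Q(.|x)$ be $Q_0$ or $Q_1$ according to the sign of the first coordinate of $x$.

Conditions **(B1)** and **(B2)** hold, with $\mu$ constant. Condition **(B3)** follows from Hoeffding's inequality and the Borel–Cantelli lemma. Since $\bar Q_n(.|0)=(Q_0+Q_1)/2$, we get $\mu_n(0)\to T((Q_0+Q_1)/2)\ne\mu(0)$ a.s. □
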